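\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts, amssymb, mathtools, microtype}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}

\title{\LARGE \bf
Contraction in $p=1$: layerwise certified synthesis\\
needs activations of unbounded arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz vector field is weakly infinitesimally contracting (WIC) in the $1$-norm exactly when it is $-\gamma x$ plus a $\gamma$-Lipschitz map.
It is natural to model that map by a neural network and to certify it by multiplying the $1$-norm Lipschitz constants of the layers.
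We prove that no family of activations with a bounded number of inputs makes this parameterization universal in all dimensions.
For every odd $n\ge3$ and every $d\ge n$, we construct a piecewise affine WIC field on $\R^d$ whose uniform distance, on a fixed box, from every such model with activations of fewer than $n$ inputs is at least $1/(20n^5)$.
The depth, the width, the activations and the norm weight of the model are otherwise arbitrary.
Activations with $d$ inputs suffice.
The least universal arity is therefore $d$ for odd $d\ge3$, and $d-1$ or $d$ for even $d\ge4$, whereas it is known to be at most two in the $2$- and $\infty$-norms.
The proof finds a Lyapunov function of $n+1$ trajectories that all of these models share and that a contracting system can violate.
The same construction shows that deciding whether velocity samples come from a Lipschitz WIC field in the unweighted $1$-norm is coNP-hard, and that this condition has no polynomial-size description by linear matrix inequalities.
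\end{abstract}

\section{Introduction}

A learned dynamical system is easier to trust when every member of its model class is stable.
The danger is that the class is too small.
If it omits some stable systems, then more data, more neurons and more training cannot recover them.
We would like a class that contains only contracting systems and approximates all of them.
This paper asks what such a class must look like in the $1$-norm.

\textbf{Contraction.}
A system is weakly infinitesimally contracting (WIC) in a norm if the distance between two trajectories never grows \cite{bullo}.
In the $1$-norm this is a condition of column diagonal dominance on the Jacobian.
It is the natural notion of stability for systems that move a conserved quantity between compartments.

\textbf{From structure to approximation.}
Kuang and Lin \cite{kuanglin} proved that for $p\in\{1,\infty\}$ the Lipschitz WIC fields are exactly the fields $-\gamma x+\phi(x)$ with $\phi$ a $\gamma$-Lipschitz map.
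They then take $\phi$ to be a neural network and $\gamma$ to be its \emph{trivial bound}, the product of the Lipschitz constants of its layers.
To keep this bound tight they use vector-valued activations (see also \cite{kxsl}), and they learn a weight matrix for the norm.
The first step, from contracting fields to Lipschitz maps, loses nothing.
Our subject is the second step: is there any activation for which it also loses nothing?

\textbf{Universal Lipschitz networks.}
In the other two standard norms there is.
For $p=\infty$, the two-input MaxMin activation makes the networks with trivial bound one dense among nonexpansive maps \cite{anil}, and scalar activations do not \cite{zhang}.
The question for other norms was raised in \cite{cohen,neumayer}.
For $p=2$ it was recently settled by Goujon \cite{goujon} and by Murari, Furuya and Sch\"onlieb \cite{murari}: the one-input ReLU is enough.
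One might expect that $p=1$ only awaits the right activation.
We show that none of bounded arity exists, even if each unit may learn an arbitrary Lipschitz map with any number of outputs.

\textbf{Cut inequalities.}
The obstruction comes from an inequality for minimum cuts that was discovered in holography.
Bao et al.\ \cite{bao} prove such inequalities by exhibiting nonexpansive maps between Hamming cubes.
Their \emph{cyclic inequalities}, one for each odd $n$, extend the case $n=3$ of \cite{hayden}.
Czech, Liu and Yu \cite{czech} used weighted star graphs to show that these are not sums of other valid inequalities.
We borrow the cyclic family of cuts and the use of stars, and turn them into an explicit Lyapunov function for networks.
Assigning a potential to each wire is a familiar device for circuits without fan-out; see \cite{robere}.
The proof of our main theorem does not depend on the results of these papers.

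\textbf{Contributions.}
Throughout, every layer of a network is measured in the $1$-norm.
\begin{enumerate}
\item \textbf{Arity theorem (Theorem~\ref{thm:main}).}
For odd $n\ge3$ and $d\ge n$, an explicit WIC field on $\R^d$ cannot be approximated by models certified by the trivial bound if each activation has fewer than $n$ inputs or fewer than $n/2$ outputs.
This holds for every depth, width and norm weight.
The fields that can be approximated are nowhere dense (Corollary~\ref{cor:generic}).
\item \textbf{Sharpness (Corollary~\ref{cor:threshold}).}
An elementary lookup-table activation with $d$ inputs is universal.
This determines the least universal arity for odd $d\ge3$, and determines it to within one for even $d\ge4$.
\item \textbf{Other certificates (Corollary~\ref{cor:hard}).}
It is coNP-hard to decide whether samples are consistent with a Lipschitz WIC field in the unweighted $1$-norm.
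Unconditionally, an exact description of consistency at $O(d^2)$ points by linear matrix inequalities (LMIs) can require size $2^{\Omega(d^{1/13})}$.
\end{enumerate}
Both negative results use one construction, which attaches a nonexpansive map to every graph (Proposition~\ref{prop:graph}).

\paragraph*{Notation}
An unmarked $\|\cdot\|$ is the $1$-norm or its induced matrix norm, and $\Lip$ is the corresponding Lipschitz constant.
A map is nonexpansive if this constant is at most one.
We write $e_i$ for a standard basis vector, $\one_S$ for the indicator of a set, $\one$ for the all-ones vector, and $x(S)=\sum_{i\in S}x_i$.
To \emph{clip} a vector to an interval is to replace each entry by the nearest point of the interval.

\section{Background}

\begin{definition}[WIC]
A Lipschitz field $f:\R^d\to\R^d$ is WIC if, almost everywhere,
\[
\partial_jf_j+\sum_{i\ne j}|\partial_jf_i|\le0\quad\text{for every }j.
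\]
We denote the set of these fields by $\mathcal W_d$ and give it the topology of uniform convergence on compact sets.
\end{definition}

\begin{theorem}[Structure theorem \cite{kuanglin}]
\label{thm:structure}
A field $f$ belongs to $\mathcal W_d$ if and only if $\Lip(f+\gamma\,\id)\le\gamma$ for some $\gamma\ge0$.
\end{theorem}

The set $\mathcal W_d$ is closed under sums, and also under the following substitution.

\begin{lemma}
\label{lem:substitute}
Let $f\in\mathcal W_d$, and let $r$ act on each coordinate by a nondecreasing Lipschitz function.
Then $f\circ r\in\mathcal W_d$.
\end{lemma}
\begin{proof}
Write $f=-\gamma\,\id+\phi$ with $\Lip(\phi)\le\gamma$, and let $L=\Lip(r)$.
Then
\[
f\circ r+\gamma L\,\id=\phi\circ r+\gamma(L\,\id-r).
\]
Both $r$ and $L\,\id-r$ are nondecreasing in each coordinate, so the norms of their increments between $x$ and $x'$ add up to $L\|x-x'\|$.
The right side is therefore $\gamma L$-Lipschitz.
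\end{proof}

We next define the models, allowing far more freedom than is used in practice.

\begin{definition}[Networks and models]
A \emph{gate} is any Lipschitz map $\R^k\to\R^l$; it has $k$ inputs (its \emph{arity}) and $l$ outputs.
A \emph{layer} is either an affine map of any size or a collection of gates acting side by side on disjoint groups of coordinates.
A \emph{network} $\phi$ is a finite composition of layers, and its \emph{trivial bound} $\hat L(\phi)$ is the product of their Lipschitz constants.
A \emph{model} is a field
\begin{equation}
g(x)=-\gamma x+W^{-1}\phi(Wx),\qquad\gamma\ge\hat L(\phi),
\label{eq:model}
\end{equation}
where $W\in\R^{d\times d}$ is invertible.
\end{definition}

Every model is weakly contracting in the norm $\|Wx\|$.
The activations used in \cite{kuanglin} are gates of arity one.
Sorting any number of coordinates is a composition of nonexpansive layers of arity two.
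Diagonal weights on the norms of hidden layers can be absorbed into the gates and matrices.

\section{A contraction for every graph}

Let $G$ be a graph on $\{1,\dots,n\}$ with unsigned vertex--edge incidence matrix $B$.
A set of vertices is \emph{stable} if it contains no edge, and $\Gamma(P)$ denotes the set of neighbors of $P$.
For $x\in\R^n_{\ge0}$ define
\begin{align*}
\alpha_G(x)&=\max\{x(s):s\text{ stable}\},\\
y(x)&=\operatorname*{argmin}\{\|y\|_2:y=x-Bz\ge0,\ z\ge0\},\\
h(x)&=\|x\|+\|y(x)\|-2\alpha_G(x).
\end{align*}
One may picture adjacent vertices canceling equal amounts of mass, with $y$ the most evenly spread remainder.
The exchange arguments below are classical in the study of least-norm bases \cite{fujishige} and of vertex packing \cite{nemhauser}.
What we need from them is that, locally, each coordinate of $x$ affects only one of $y$ and $h$.

\begin{proposition}
\label{prop:graph}
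For every graph $G$:
\begin{enumerate}
\item If the support of $x$ is stable, then $y(x)=x$ and $h(x)=0$.
\item The support $P$ of $y(x)$ is stable, and $\|y(x)\|=x(P)-x(\Gamma(P))$.
\item The map $(y,h):\R^n_{\ge0}\to\R^{n+1}$ is piecewise affine and nonexpansive.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Every edge has an endpoint where $x$ vanishes, so $z=0$.
Also $\alpha_G(x)=\|x\|$.

2) Fix an optimal $z$.
If $P$ contained an edge, raising $z$ on that edge would reduce $\|y\|_2$.
So $P$ is stable and $y$ vanishes on $\Gamma(P)$.

For $t>0$ let $P_t=\{i:y_i\ge t\}$.
Suppose $q$ is adjacent to $p\in P_t$ and $z_{qr}>0$ for some $r\notin P_t$.
Moving a small amount of $z$ from $qr$ to $qp$ lowers $y_p$ and raises $y_r<y_p$ by the same amount, which reduces $\|y\|_2$.
Hence every edge that carries $z$ and meets $\Gamma(P_t)$ has its other end in $P_t$.
Summing $y=x-Bz$ over $P_t$ and over $\Gamma(P_t)$ gives
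\begin{equation}
y(P_t)=x(P_t)-x(\Gamma(P_t)).
\label{eq:levels}
\end{equation}
Taking $t$ small proves the claim.

3) The feasible pairs $(x,y)$ form a polyhedron, so $y(x)$ solves a strictly convex parametric quadratic program.
It is therefore continuous and piecewise affine with finitely many pieces \cite{bemporad}, and so is $h$.
It suffices to bound the columns of the Jacobian on a dense open set.
Take a point near which $y$ and $h$ are affine and the ordering of $y_1,\dots,y_n,0$, including ties, is constant.

Let $\emptyset=P^0\subset P^1\subset\dots\subset P^k=P$ be the distinct sets $P_t$.
Put $C_l=P^l\setminus P^{l-1}$ and $D_l=\Gamma(P^l)\setminus\Gamma(P^{l-1})$.
These sets partition $P\cup\Gamma(P)$; call the set of remaining vertices $Z$.
By (\ref{eq:levels}), locally
\[
y_i=\frac{x(C_l)-x(D_l)}{|C_l|}\quad(i\in C_l),\qquad y_i=0\quad(i\notin P).
\]
So column $j$ of $Dy$ has norm one for $j\notin Z$ and vanishes for $j\in Z$.

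If $s$ is stable, every edge carrying $z$ out of $s\cap\Gamma(P)$ ends in $P\setminus s$.
Thus $x(s\cap\Gamma(P))\le x(P\setminus s)$, and the stable set $P\cup(s\cap Z)$ is at least as heavy as $s$.
It follows that $\alpha_G(x)=x(P)+\alpha_{G[Z]}(x)$, where $G[Z]$ is the induced subgraph.
Together with 2), this gives
\[
h(x)=x(Z)-2\alpha_{G[Z]}(x).
\]
So $\partial_jh=0$ for $j\notin Z$, and $|\partial_jh|\le1$ for $j\in Z$.
Every column of $D(y,h)$ has norm at most one.
\end{proof}

\section{A Lyapunov function for narrow gates}

In this section and the next, $n=2m+1\ge3$ is fixed.

\begin{definition}[Narrow gate]
A gate is \emph{narrow} if it has fewer than $n$ inputs or fewer than $n/2$ outputs.
\end{definition}

We follow $n+1$ states at once, indexed by $X=\mathbb Z_n\cup\{*\}$.
An \emph{ensemble} is a family $x=(x^a)_{a\in X}$ of points of $\R^k$, and maps act on it member by member.
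Its $j$th coordinate is a vector $x_j\in\R^X$.
For a function $\psi$ on $\R^X$ we write
\[
\psi[x]=\sum_{j=1}^k\psi(x_j).
\]
We look for a $\psi$ that respects narrow gates but not all nonexpansive maps.

\subsection{Cuts and spreads}

A \emph{cut} is a nonempty proper subset $T\subset X$, identified with its complement $T^c$.
For $u\in\R^X$, let $\delta_T(u)$ be the length of the set of thresholds $t$ at which $\{a:u_a>t\}$ equals $T$ or $T^c$.
For weights $w\in\R^X_{\ge0}$, let
\[
M_w(u)=\min_{c\in\R}\sum_{a\in X}w_a|u_a-c|.
\]
A \emph{spread} is a finite nonnegative combination of the functions $M_w$.
A cut is \emph{balanced} for $w$ if $w(T)=w(T^c)$.

\begin{lemma}[Properties of spreads]
\label{lem:spread}
\leavevmode
\begin{enumerate}
\item $\Lambda[\sigma(x)]\le\Lip(\sigma)\,\Lambda[x]$ for every spread $\Lambda$ and every gate $\sigma$.
\item $M_w=\sum_T\min\{w(T),w(T^c)\}\,\delta_T$.
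\item If $w$ is integral and $w_a\ge1$, then
\[
2M_w-M_{w-e_a}-M_{w+e_a}=\sum_{T\text{ balanced for }w}\delta_T.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1) We have $M_w[x]=\min_c\sum_aw_a\|x^a-c\|$.
Use $\sigma(c)$ as a center for $\sigma(x)$.

2) The sum $\sum_aw_a|u_a-c|$ equals
\[
\int_{-\infty}^cw(\{u\le t\})\,dt+\int_c^\infty w(\{u>t\})\,dt.
\]
A weighted median $c$ selects the smaller of the two integrands at almost every $t$.

3) The coefficient in 2) is $(w(X)-|D|)/2$, where $D=w(T)-w(T^c)$ is an integer.
The number $|D+1|+|D-1|-2|D|$ is $2$ if $D=0$ and is zero otherwise.
\end{proof}

\subsection{The construction}

For $i\in\mathbb Z_n$ put
\[
I_i=\{i+2,i+4,\dots,i+2m\},\qquad S_i=I_i\cup\{*\}.
\]
The $I_i$ are the $n$ distinct arcs of length $m$ in the cyclic order $0,2,4,\dots$.
The sets $I_{i-1}$, $I_i$ and $\{i\}$ partition $\mathbb Z_n$.
Define weights $\omega^i\in\R^X$ by
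\[
\omega^i_a=\begin{cases}
m+1,&a\in I_i,\\
m^2,&a=i+1,\\
1,&a\in I_{i-1}\setminus\{i+1\},\\
0,&a\in\{i,*\}.
\end{cases}
\]
With $H=m(m+1)$, we have $\omega^i(I_i)=H$ and $\omega^i(I_{i-1})=H-1$.

Let $w$ be $\omega^i+e_*$ or $\omega^i+e_i$, so that $w(X)=2H$.
The side $T$ of a cut that omits $i+1$ has weight $(m+1)|T\cap I_i|$ plus at most $m$ unit weights.
This equals $H$ exactly when $T$ contains $I_i$ and no point of unit weight.
The balanced cuts are thus $I_i$ and $I_i\cup\{i\}=S_{i-1}^c$ in the first case, and $I_i$ and $S_i$ in the second.
Lemma~\ref{lem:spread} gives
\begin{align}
\delta_{I_i}+\delta_{S_{i-1}}&=2M_{\omega^i+e_*}-M_{\omega^i}-M_{\omega^i+2e_*},\label{eq:wall1}\\
\delta_{I_i}+\delta_{S_i}&=2M_{\omega^i+e_i}-M_{\omega^i}-M_{\omega^i+2e_i}.\label{eq:wall2}
\end{align}
Introduce the spreads
\begin{align*}
U_i&=2M_{\omega^i+e_*}+M_{\omega^i+2e_i},\\
V_i&=2M_{\omega^i+e_i}+M_{\omega^i+2e_*},\\
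\Lambda_l&=\sum_{i=1}^lV_i+\sum_{i=l+1}^nU_i\qquad(0\le l\le n).
\end{align*}
Subtracting (\ref{eq:wall2}) from (\ref{eq:wall1}) shows that $\Lambda_{i-1}-\Lambda_i=\delta_{S_{i-1}}-\delta_{S_i}$.
Consequently the function
\begin{equation}
\psi=\Lambda_l-\delta_{S_l}
\label{eq:psi}
\end{equation}
does not depend on $l$.
It differs from a spread at a single cut, and we may place that cut anywhere around the cycle.
A narrow gate cannot watch all $n$ places at once.

\begin{proposition}
\label{prop:lyapunov}
The function $\psi$ is a seminorm that vanishes on constant vectors.
If every gate of a network $\phi$ is narrow, then for every ensemble $x$,
\[
\psi[\phi(x)]\le\hat L(\phi)\,\psi[x].
\]
\end{proposition}
\begin{proof}
The level sets of $u\in\R^X$ are nested, so there is at most one of each size.
Each cut $S_l$ has two sides of size $m+1$, and each cut $I_l$ has sides of sizes $m$ and $m+2$.
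Hence, among $l=1,\dots,n$, we have $\delta_{S_l}(u)>0$ for at most one $l$, and $\delta_{I_l}(u)>0$ for at most two.
In particular, $\psi(u)=\Lambda_l(u)\ge0$ for some $l$.

Let $\sigma$ be a gate with $\Lip(\sigma)\le L$.

\emph{Fewer than $n$ inputs.}
There is an $l$ with $\delta_{S_l}[x]=0$.
For this $l$,
\[
\psi[\sigma(x)]\le\Lambda_l[\sigma(x)]\le L\,\Lambda_l[x]=L\,\psi[x].
\]

\emph{Fewer than $n/2$ outputs.}
There is an $l\in\{1,\dots,n\}$ with $\delta_{I_l}[\sigma(x)]=0$.
By (\ref{eq:wall2}), $\psi=\Lambda+\delta_{I_l}$, where
\[
\Lambda=\Lambda_l-2M_{\omega^l+e_l}+M_{\omega^l}+M_{\omega^l+2e_l}.
\]
This is a spread, because $\Lambda_l$ contains the term $V_l$.
Therefore
\[
\psi[\sigma(x)]=\Lambda[\sigma(x)]\le L\,\Lambda[x]\le L\,\psi[x].
\]

\emph{Affine layers.}
Addition is a nonexpansive gate with two inputs, so $\psi$ is subadditive.
It is absolutely homogeneous and unchanged by adding constants, because each $\delta_T$ is.
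Hence
\[
\psi[Ax+b]\le\sum_{i,j}|A_{ij}|\,\psi(x_j)\le\|A\|\,\psi[x].
\]

Summing over the gates of each layer and composing the layers finishes the proof.
\end{proof}

Call a linear combination $\chi$ of the $\delta_T$ \emph{neutral} if
\begin{equation}
\sum_{j=1}^n\chi(\one_{S_j})=\chi(e_*)+\sum_{j=1}^n\chi(\one_{I_j}).
\label{eq:neutral}
\end{equation}
With $\ge$ in place of $=$, this is the cyclic inequality of \cite{bao}.
Our function violates it by exactly one.

\begin{lemma}
\label{lem:defect}
Let $K=\sum_j\psi(\one_{S_j})$. Then
\[
\psi(e_*)+\sum_j\psi(\one_{I_j})=K+1.
\]
Moreover, $K\le n^4$, and $\psi[x]\le2n^3\max_a\|x^a\|$ for every ensemble $x$.
\end{lemma}
\begin{proof}
Since $\psi=\sum_iU_i-\delta_{S_0}$, the identity follows once each $U_i$ is shown to be neutral.
The function $M_{\omega^i+2e_i}$ is neutral because it gives $*$ no weight.

Let $w=\omega^i+e_*$.
Then $M_w(e_*)=1$, and $M_w(\one_{S_j})-M_w(\one_{I_j})$ equals $-1$ if $w(I_j)\ge H$ and $+1$ otherwise.
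We must show that the first case occurs exactly $m$ times.
It occurs for $j=i$ and not for $j=i-1$.
The points $i-1$ and $i+1$ have total weight $H+1$, out of $2H$.
The set $I_j$ contains both of them for the $m-1$ indices with $i-j\in\{3,5,\dots,2m-1\}$.
It contains neither when $i-j\in\{2,4,\dots,2m\}$.
The count is therefore $1+(m-1)=m$.

The weights appearing in $\Lambda_0$ total $n(6H+1)\le2n^3$.
Taking the center $c=0$ gives $\psi[x]\le\Lambda_0[x]\le2n^3\max_a\|x^a\|$.
Taking $c=1/2$ gives $\psi(\one_{S_j})\le n^3$.
\end{proof}

\begin{remark}
For a model (\ref{eq:model}) with narrow gates, Proposition~\ref{prop:lyapunov} gives $\psi[W(x+\tau g(x))]\le\psi[Wx]$ for small $\tau>0$.
Thus $\psi[Wx(t)]$ is nonincreasing along any $n+1$ trajectories.
The architecture imposes this law in addition to contraction.
\end{remark}

\section{The arity theorem}

Fix $d\ge n$, and let $(y,h)$ be the map of Proposition~\ref{prop:graph} for the cycle with edges $\{i-1,i\}$, $i\in\mathbb Z_n$.
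Evaluating it on the first $n$ coordinates, define the nonexpansive map $F:\R^d_{\ge0}\to\R^d$ by
\[
F=(h,\ y_2-y_1,\ y_3,\dots,y_n,\ 0,\dots,0).
\]
Let $\pi(x)$ be $x$ clipped to $[0,1]$, and let $\rho_j(x)$ be $x-3j\one$ clipped to $[-1,1]$.
Our field is
\begin{multline}
f^\star(x)=F(\pi(x))-\pi(x)\\
+\sum_{j=1}^d\big(\|\rho_j(x)\|\,e_j-\rho_j(x)\big).
\label{eq:target}
\end{multline}
The first line defeats $\psi$.
The second line prevents a model from escaping through its choice of $W$.

\begin{theorem}[Arity theorem]
\label{thm:main}
Let $n\ge3$ be odd, let $d\ge n$, and let $Q=[-1,3d+1]^d$.
The field $f^\star$ is bounded and piecewise affine, and $\id+f^\star$ is nonexpansive, so $f^\star\in\mathcal W_d$.
If each gate of a model $g$ has fewer than $n$ inputs or fewer than $n/2$ outputs, then
\[
\max_{x\in Q}\|f^\star(x)-g(x)\|>\frac1{20n^5}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the field contracts.}
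Boundedness and piecewise affinity are clear from (\ref{eq:target}).
The intervals $[0,1]$ and $[3j-1,3j+1]$, $j\ge1$, are disjoint.
Hence $r=\id-\pi-\sum_j\rho_j$ is nondecreasing in each coordinate, as are $\pi$ and the $\rho_j$.
The norms of the increments of these maps between $x$ and $x'$ therefore add up to $\|x-x'\|$.
It follows that
\[
\id+f^\star=r+F\circ\pi+\sum_j\|\rho_j\|\,e_j
\]
is nonexpansive.

Now put $\epsilon=1/(20n^5)$.
Suppose that a model (\ref{eq:model}) with narrow gates satisfies $\|f^\star-g\|\le\epsilon$ on $Q$.

\emph{Step 2: the weight is well conditioned.}
Let $\nu(v)=\|Wv\|/\|W\|$.
Then $\nu(v)\le\|v\|$ for all $v$, and $\nu(e_j)=1$ for some $j$.
Put $c=3j\one$.
For every $v$ with $\|v\|=1$, the points $c$ and $c+v$ lie in $Q$, and (\ref{eq:target}) gives
\[
f^\star(c+v)-f^\star(c)=e_j-v.
\]
The map $\id+\tau g$ is nonexpansive in $\nu$ when $\tau\ge0$ and $\tau\gamma\le1$.
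Applying it to $c+v$ and $c$ yields
\begin{equation}
\nu\big(v+\tau(e_j-v)\big)\le\nu(v)+2\tau\epsilon.
\label{eq:drift}
\end{equation}

Take a unit vector $v$, with its sign chosen so that $v_j\ge0$.
The curve $v(t)=e_j+e^{-t}(v-e_j)$ stays on the unit sphere and solves $\dot v=e_j-v$.
By (\ref{eq:drift}), $\nu(v(t))$ grows at rate at most $2\epsilon$.
At $t=\ln(1/\epsilon)$ we have $\nu(v(t))\ge1-2\epsilon$.
Hence $\nu(v)\ge1-\eta$, where
\[
\eta=2\epsilon\Big(1+\ln\frac1\epsilon\Big)\le\frac{4+5\ln n}{10n^5}\le\frac1{3n^4}.
\]
Since $v$ was arbitrary up to sign, $\|W\|\,\|W^{-1}\|\le1/(1-\eta)$.

\emph{Step 3: an inequality for the model.}
For any ensemble $x$,
\[
(1+\gamma)Wx=W(x-g(x))+\phi(Wx).
\]
By Proposition~\ref{prop:lyapunov}, $\psi[\phi(Wx)]\le\gamma\,\psi[Wx]$.
Subadditivity then gives $\psi[Wx]\le\psi[W(x-g(x))]$.
Applying the same proposition to the linear maps $W$ and $W^{-1}$, and using Step~2, we obtain
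\begin{equation}
(1-\eta)\,\psi[x]\le\psi[x-g(x)].
\label{eq:accretive}
\end{equation}

\emph{Step 4: an ensemble that violates it.}
Let $b$ be the ensemble with coordinates $b_i=\one_{S_i}$ for $i\le n$ and $b_i=0$ for $i>n$.
For $a\in\mathbb Z_n$, the point $b^a$ is the indicator of a stable set of the cycle, because $I_{i-1}\cap I_i=\emptyset$.
At $b^*$ we have $y=0$ (take $z=\one/2$) and $h=n-2m=1$.
By Proposition~\ref{prop:graph}, therefore, $y_i(b)=\one_{I_i}$ and $h(b)=e_*$.

The ensemble $x=b+F(b)$ has coordinates
\begin{align*}
x_1&=\one_{S_1}+e_*,\\
x_2&=\one_{S_2}+\one_{I_2}-\one_{I_1},\\
x_i&=\one_{S_i}+\one_{I_i}\qquad(3\le i\le n),
\end{align*}
and its other coordinates vanish.
The nontrivial level sets of these vectors are, respectively,
\[
\{*\}\subset S_1,\qquad I_2\subset S_2\subset I_1^c,\qquad I_i\subset S_i,
\]
each over an interval of thresholds of length one.
Since $\psi$ is a linear combination of the $\delta_T$, Lemma~\ref{lem:defect} gives $\psi[x]=2K+1$.

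On the other hand, $\pi(x)=b$.
All entries of $x$ lie in $[-1,2]$, so $x^a\in Q$ and $\rho_j(x^a)=-\one$ for all $j$ and $a$.
Thus $x-f^\star(x)$ is a translate of $2b$, and $\psi[x-f^\star(x)]=2K$.
Combining (\ref{eq:accretive}) with Lemma~\ref{lem:defect},
\[
(1-\eta)(2K+1)\le2K+2n^3\epsilon.
\]
This implies
\[
1\le\eta\,(2n^4+1)+2n^3\epsilon\le\frac23+\frac1{243}+\frac1{90},
\]
which is false.
\end{proof}

Taking $W=I$ and $\gamma=1$ gives a statement about networks alone: those with narrow gates and trivial bound at most one cannot approximate the nonexpansive map $\id+f^\star$.

\begin{remark}
For $n=3$ everything can be checked by hand.
Here $y_i=\max(0,2x_i-\|x\|)$ and $h=\max(0,\|x\|-2\|x\|_\infty)$.
The values of $\psi$ are $13,13,12$ on the cuts $S_i$, $11$ on each $I_i$, and $6$ on $\{*\}$.
The nonexpansive map $(y,h)$ thus raises $\psi[b]$ from $38$ to $39$.
\end{remark}

\subsection{Extension to generic fields}

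The field $f^\star$ is not an isolated exception, because a small copy of it can be inserted into any other.

\begin{corollary}
\label{cor:generic}
Let $n\ge3$ be odd and $d\ge n$.
The fields in $\mathcal W_d$ that are locally uniform limits of models with narrow gates form a nowhere dense subset of $\mathcal W_d$.
\end{corollary}
\begin{proof}
The set is closed, so it suffices to approximate an arbitrary $f\in\mathcal W_d$ from outside it.
For $\lambda>0$, let $r_\lambda(x)$ be $x$ minus its clipping to $[-\lambda,(3d+1)\lambda]$, and put
\[
f_\lambda(x)=f(r_\lambda(x))+\lambda f^\star(x/\lambda).
\]
By Lemma~\ref{lem:substitute}, $f_\lambda\in\mathcal W_d$.
Also $f_\lambda\to f$ uniformly as $\lambda\to0$.
On $Q$ we have $(f_\lambda(\lambda x)-f(0))/\lambda=f^\star(x)$.
If $g$ is a model with narrow gates, then so is $x\mapsto(g(\lambda x)-f(0))/\lambda$.
By Theorem~\ref{thm:main}, $g$ differs from $f_\lambda$ by more than $\lambda/(20n^5)$ somewhere on $\lambda Q$.
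\end{proof}

\subsection{The least universal arity}

One gate with $d$ inputs is enough, and it can be parameterized without constraints.
We use a multilinear lookup table, as in lattice regression \cite{garcia}.
Take a grid of spacing $\Delta$ on a cube $[-R,R]^d$ and a table $\theta$ of values in $\R^d$ at its nodes.
Let $\phi_\theta$ clip its argument to the cube and interpolate $\theta$ multilinearly.
Inside the cube, each partial derivative of $\phi_\theta$ is a convex combination of difference quotients along grid edges.
Hence
\[
\Lip(\phi_\theta)=\max_{\text{edges }zz'}\|\theta(z)-\theta(z')\|/\Delta.
\]
The field $-(\Lip(\phi_\theta)+s^2)x+\phi_\theta(x)$ is a model for all $\theta$ and all $s\in\R$.

Given $f=-\gamma\,\id+\phi$ as in Theorem~\ref{thm:structure}, let $\theta$ sample $\phi$.
Then $\Lip(\phi_\theta)\le\gamma$, so we can choose $s$ to make the decay rate $\gamma$.
The error on the cube is at most $\gamma d\Delta$.
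Combining this with Theorem~\ref{thm:main} for the largest odd $n\le d$, we obtain:

\begin{corollary}
\label{cor:threshold}
Let $k(d)$ be the least $k$ such that every field in $\mathcal W_d$ is a locally uniform limit of models with gates of arity at most $k$.
Then $k(d)=d$ for odd $d\ge3$, and $d-1\le k(d)\le d$ for even $d\ge4$.
\end{corollary}

\section{Beyond the trivial bound: fitting data}

The lookup table has exponential size.
Could a better certificate give a class that is both compact and complete?
To test this without fixing an architecture, call a finite set of position--velocity samples \emph{consistent} if some field in $\mathcal W_d$ interpolates it.

For $p=\infty$ the corresponding question is easy.
By the structure theorem of \cite{kuanglin} and McShane's extension theorem \cite{mcshane}, samples $(x^a,v^a)$ can be interpolated exactly when $x^a\mapsto v^a+\gamma x^a$ is $\gamma$-Lipschitz for some $\gamma$.
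This is a linear program in one variable.

For $p=1$, let $G$ be a graph on $n$ vertices, where $n$ is now arbitrary.
Let $c\in\R^n_{\ge0}$ and $d=n+3$.
The sample set $\mathcal D(G,c)$ prescribes velocity zero at $(\one_s,0,0,0)$ for each stable $s$ with $|s|\le2$, and velocity
\[
v=(-c,-1,-1,\one^\top c)\quad\text{at}\quad o=(\one,1,1,0).
\]

\begin{theorem}
\label{thm:data}
If $\alpha_G(c)\le1$, then $\mathcal D(G,c)$ is consistent.
Conversely, if some $f\in\mathcal W_d$ fits every sample of $\mathcal D(G,c)$ to within $\epsilon$, then $\alpha_G(c)\le1+2n^3\epsilon$.
\end{theorem}
\begin{proof}
\emph{First claim.}
Add to $G$ two vertices adjacent to each other and to all the rest.
Let $(y,h)$ be the map of the enlarged graph, and put $\bar c=(c,1,1)$.
The heaviest stable set has $\bar c$-weight one.
Every nonempty stable set $P$ has a new vertex among its neighbors, so $\bar c(P)\le\bar c(\Gamma(P))$.
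Proposition~\ref{prop:graph} gives $y(\bar c)=0$, and hence $h(\bar c)=\one^\top c$.

Let $\Phi:\R^d\to\R^d$ apply $(y,h)$ to the positive parts of the first $n+2$ coordinates, and let $r(x)=\operatorname{diag}(\bar c,0)\,x$.
By Lemma~\ref{lem:substitute}, $(\Phi-\id)\circ r\in\mathcal W_d$.
This field equals $v$ at $o$, and it vanishes at the other samples by Proposition~\ref{prop:graph}.

\emph{Second claim.}
By Theorem~\ref{thm:structure}, for all small $\tau>0$ and all points $x,q$,
\begin{equation}
\|x-q+\tau f(x)\|\le\|x-q\|+\tau\|f(q)\|.
\label{eq:euler}
\end{equation}
If $x$ is the coordinatewise median of $q^1,q^2,q^3$, then moving $x$ by a vector $u$ raises $\sum_l\|x-q^l\|$ by at least $\|u\|$.
Summing (\ref{eq:euler}) over the three points gives
\begin{equation}
\|f(x)\|\le\|f(q^1)\|+\|f(q^2)\|+\|f(q^3)\|.
\label{eq:median}
\end{equation}

Regard $\one_s$ as a point of $\R^d$.
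We show by induction that $\|f(\one_s)\|\le3(|s|-2)^3\epsilon$ for every stable $s$ with $|s|\ge3$.
Split $s$ into three parts whose sizes differ by at most one.
Deleting one part at a time gives three stable sets $s'$ whose indicators have median $\one_s$.
Each satisfies $|s'|-2\le\frac23(|s|-2)$.
Hence $\|f(\one_{s'})\|\le(|s|-2)^3\epsilon$, by the data if $|s'|\le2$ and by induction otherwise.
Now (\ref{eq:median}) completes the induction.

In particular, $\|f(\one_s)\|\le3n^3\epsilon$ for every stable $s$.
For small $\tau$,
\[
\|o-\one_s+\tau v\|=\|o-\one_s\|+2\tau\,(c(s)-1).
\]
Applying (\ref{eq:euler}) to $o$ and $\one_s$ gives $2(c(s)-1)\le\epsilon+3n^3\epsilon\le4n^3\epsilon$.
\end{proof}

\begin{corollary}
\label{cor:hard}
In the unweighted $1$-norm, with the dimension $d$ allowed to grow:
\begin{enumerate}
\item It is coNP-hard to distinguish consistent rational samples from samples that no field in $\mathcal W_d$ fits to within $1/(3d^4)$.
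\item There are sets of $O(d^2)$ points in $\{0,1\}^d$ at which the convex cone of consistent velocities can be written as a projection of the solution set of an LMI only with matrices of order $2^{\Omega(d^{1/13})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) Deciding whether every stable set of $G$ has at most $k$ vertices, for $1\le k\le n$, is coNP-hard \cite{karp}.
Take $c=\one/k$.
If the answer is yes, the samples are consistent.
Otherwise $\alpha_G(c)\ge1+1/n$, and every fit has error at least $1/(2n^4)$.

2) We use two known results.
First, a polytope that is a projection of an LMI of order $N$ has slack matrices of positive semidefinite rank at most $N+O(1)$ \cite{gouveia}.
Second, there are $n$-vertex graphs $G$ for which the slack matrix of the stable set polytope has positive semidefinite rank $2^{\Omega(n^{1/13})}$ \cite{lee}.

Take the sample points of $\mathcal D(G,c)$ for such a graph; they do not depend on $c$.
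Suppose their cone has a description of order $N$.
The prescribed velocities are affine in $c$.
By Theorem~\ref{thm:data}, the polytope
\[
\mathcal P=\{c\ge0:c(s)\le1\text{ for all stable }s\}
\]
then has a description of order $N+n$.
So the matrix $(1-c(s))$, indexed by the vertices $c$ of $\mathcal P$ and the stable sets $s$, has positive semidefinite rank $N+O(n)$ at most.
The stable set polytope is $\{z\ge0:c^\top z\le1\text{ for all }c\in\mathcal P\}$.
Its slack matrix is this matrix with $n$ more rows, each of which adds at most one to the rank.
Hence $N\ge2^{\Omega(n^{1/13})}-O(n)$.
\end{proof}

Consider any class of fields in $\mathcal W_d$ that can be evaluated, and whose contraction certificates can be checked, in polynomial time.
Unless $\mathrm{NP}=\mathrm{coNP}$, it cannot fit all consistent rational samples to within $1/(3d^4)$ using descriptions and certificates of polynomial length.
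Otherwise those would be short witnesses for the problem in 1).

\section{Discussion: what are the $1$-contractions made of?}

\subsection{Interactions of a few states}

A linear WIC field is a sum of WIC fields on at most two coordinates each: pair each off-diagonal entry with an equal share of the diagonal in its column.
Nonlinear fields have no such decomposition.
Suppose $f=\sum_lf_l$, where each $f_l$ is a Lipschitz WIC field that reads and moves a set of fewer than $n$ coordinates.
Choose $\gamma_l>0$ as in Theorem~\ref{thm:structure} and put $\gamma=\sum_l\gamma_l$.
Then $f+\gamma\,\id$ is a network with trivial bound at most $\gamma$: it forms the copies $\gamma_lx$, applies $u\mapsto u+f_l(u/\gamma_l)$ to each, and adds the results.
All of its gates are narrow.
By Theorem~\ref{thm:main}, $f^\star$ is not even a limit of such sums.

\subsection{Monotonicity}

Cooperative systems that conserve mass are a standard source of $1$-contractions, and their flows preserve the coordinatewise order.
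Order-preserving building blocks do not close the gap either, however many inputs they have.
Here we use the theorem of \cite{czech} on the cyclic inequalities, in the form in which it is proved there: the cut functions of weighted stars that saturate the inequality span its hyperplane.
In our notation, the neutral functions $M_w$ span all neutral functions.

\begin{proposition}
Theorem~\ref{thm:main} remains true, with $1/(20n^5)$ replaced by some $\epsilon_n>0$, if the model may also contain order-preserving gates of any size.
\end{proposition}
\begin{proof}
Let $\osc(u)=\max u-\min u=\sum_T\delta_T(u)$.
An order-preserving gate $\sigma$ maps the bounding box of an ensemble into the box spanned by the images of its lowest and highest corners.
So $\osc[\sigma(x)]\le\Lip(\sigma)\osc[x]$.

The function $\osc+\delta_{S_0}$ is neutral, as both sides of (\ref{eq:neutral}) equal $n+1$.
It is therefore a difference $\Lambda^+-\Lambda^-$ of neutral spreads.
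Put
\[
\psi'=\psi+\Lambda^+=\Lambda_0+\Lambda^-+\osc.
\]
The first expression shows that $\psi'$ satisfies Proposition~\ref{prop:lyapunov} and the identity in Lemma~\ref{lem:defect}.
The second extends Proposition~\ref{prop:lyapunov} to order-preserving gates.
The bounds in Lemma~\ref{lem:defect} hold for $\psi'$ with constants depending only on $n$.
Since $\eta\to0$ as $\epsilon\to0$, the proof of Theorem~\ref{thm:main} gives a contradiction for small enough $\epsilon$.
\end{proof}

\section{Conclusion}

The $1$- and $\infty$-norms share a structure theorem, and for linear systems they differ only by a transpose.
For nonlinear synthesis they behave differently.
Under the trivial bound, two-input activations are universal for $p=\infty$, while $p=1$ requires at least $d-1$ inputs in dimension $d\ge3$.
Consistency with data is a linear program for $p=\infty$ and is coNP-hard for $p=1$.

Our lower bound on the error is independent of depth and width, but it is small, and it does not grow with $d$ at fixed arity.
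We do not know whether, for every fixed arity, the ratio between the best trivial bound and the true Lipschitz constant is unbounded as $d\to\infty$.
The exact value of $k(d)$ for even $d$, including the plane, is not determined here, and neither is the arity needed for $p\notin\{1,2,\infty\}$.

\end{document}
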